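# The computational threshold of Dictionary-based Matrix Factorization with a Gaussian dictionary: exact recovery and a matching low-degree lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary-based Matrix Factorization (DMF) explains a data matrix as $Y=DXB^\top$, where $D$ is a known $n\times d$ dictionary, each of the $r$ columns of $X$ has about $k$ nonzero entries, and $B$ is unknown. This work asks how large $k$ and $r$ can be for the factors to be computed efficiently. We consider noiseless data, a Gaussian dictionary with $d\ge 2n$ atoms and Bernoulli–Gaussian codes. The sizes $k,r,d$ grow as powers of $n$, with exponents below one for $k$ and $r$. The factorization is then unique with high probability, and its difficulty is governed by $kr\min(k,\sqrt d)$. When this quantity is at most $n^{2-\epsilon}$, a polynomial-time algorithm recovers both factors exactly, for every full column-rank $B$. When it is at least $n^{2+\epsilon}$ and $B$ is a random orthogonal matrix, polynomials of the data of degree up to $n^c$ fail to estimate a basic fourth-order invariant of $B$. If moreover $d\ge n^{1+\epsilon}$, they also fail to estimate $XB^\top$. For $d=2n$ and $k=r$, the threshold is $k=n^{3/4}$, whereas joint sparse coding stops at $n^{1/2}$.

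## 1 Introduction

A low-rank factorization $Y=AB^\top$ is determined only up to a change of basis. Cohen (2021) proposed to remove this ambiguity by asking that each column of $A$ be sparse in a known dictionary, and called the resulting family of models Dictionary-based Low-Rank Approximations (DLRA). When $B$ has no further structure, the exact problem reads as follows.

**Definition 1 (Exact DMF).** Given $D\in\mathbb R^{n\times d}$ and $Y=DXB^\top$, where $X\in\mathbb R^{d\times r}$ has sparse columns and $B\in\mathbb R^{m\times r}$ has full column rank, recover $X$ and $B$ up to permutation and scaling of their columns.

Sparse coding alone is NP-hard, so we study random instances.

**Definition 2 (Gaussian model).** Fix exponents $0<\alpha,\beta<1\le\gamma$, and let
$$k=n^{\alpha+o(1)},\qquad r=n^{\beta+o(1)},\qquad d=n^{\gamma+o(1)},\qquad d\ge 2n .$$
All entries of $D$ and $X$ are independent. Those of $D$ are $\mathcal N(0,1/n)$. Those of $X$ are $\mathcal N(0,1/k)$ with probability $k/d$, and zero otherwise. Set
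$$\vartheta=\alpha+\beta+\min(\alpha,\gamma/2),\qquad\text{so that}\qquad kr\min(k,\sqrt d)=n^{\vartheta+o(1)} .$$

### 1.1 Motivations

The solver of Cohen (2021) is an alternating heuristic without a recovery guarantee, and it rarely finds the whole support in the reported experiments. It is natural to ask whether the difficulty comes from the solver or from the problem. Two benchmarks frame the question.

- **Joint sparse coding.** The matrix $XB^\top$ has about $\min(kr,d)$ nonzero rows. Any $n$ atoms span $\mathbb R^n$, so row sparsity is useless once $kr\gg n$.
- **Exhaustive search.** Throughout the Gaussian model, the factors are determined by the data with high probability (Proposition 1).

The range between these benchmarks is exactly where DLRA promises more than joint sparse coding. We determine which part of it is tractable.

### 1.2 Contributions

The first contribution is an algorithm.

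**Theorem 1.** *In the Gaussian model, suppose that $\vartheta<2$. There is an algorithm with input $(D,Y,k)$ which, with probability $1-o(1)$ over $(D,X)$, solves Exact DMF for every full column-rank $B$. It uses polynomially many real arithmetic operations. The algorithm and the polynomial depend on $\alpha,\beta,\gamma$.*

No condition number of $B$ appears. The theorem therefore also applies to noiseless dictionary-based canonical polyadic decomposition, whenever the Khatri–Rao product of the other factors has full column rank.

The second contribution is a matching lower bound. For orthogonal $B$, consider
$$t_B=\sum_{i=1}^r B_{1i}B_{2i}B_{3i}B_{4i},\qquad t_W=(XB^\top)_{11}.$$
Neither quantity is affected by permuting the components or changing their signs. Both can be read from a solution of Exact DMF after normalizing the columns of $B$.

**Theorem 2.** *In the Gaussian model, suppose that $\vartheta>2$. Let $B$ be uniformly distributed on the orthogonal group $O(r)$, independently of $(D,X)$. There is $c>0$ such that, for large $n$, every polynomial $f$ in the entries of $(D,Y)$ of degree at most $n^c$ satisfies*
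$$\mathbb E\,(f-t_B)^2\ge(1-n^{-c})\,\mathbb E\,t_B^2 .$$
*If $\gamma>1$, the same holds with $t_W$ in place of $t_B$.*

Thus such polynomials do essentially no better than the estimate zero. Theorem 2 is unconditional, but it concerns a restricted class of estimators. It does not prove that every polynomial-time algorithm fails.

Up to $n^{o(1)}$ factors, the two theorems give the following numbers of rows.

| | $d\le k^2$ | $d\ge k^2$ |
|---|---|---|
| Sufficient for uniqueness | $k+r$ | $k+r$ |
| Polynomial time, optimal for low degree | $k+r+\sqrt{kr}\,d^{1/4}$ | $r+k\sqrt r$ |

In particular, adding atoms has a polynomial computational cost until $d=k^2$, and none afterwards.

### 1.3 Structure

Section 2 reviews earlier work. Section 3 presents the algorithm, and Section 4 the lower bound. The proofs are gathered in the appendix.

### 1.4 Notations

For a matrix $M$, we write $M_i$ for a column, $M_I$ for a set of columns and $M_{I\cdot}$ for a set of rows. The matrix $\operatorname{diag}(M)$ is $M$ with its off-diagonal entries set to zero. The $j$-th row of $X$, seen as a column vector, is $x_j$, and $S_i$ is the support of $X_i$. We set $A=DX$ and $\mathcal U=\operatorname{col}(Y)=\operatorname{col}(A)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|t\|_{L^2}=(\mathbb Et^2)^{1/2}$. Joint cumulants are written $\kappa$, and $\lambda_p$ is the $p$-th cumulant of an entry of $X$. In particular $\lambda_4=3/(kd)-3/d^2$.

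Positive constants $c,C$ depend only on the exponents and may change from line to line. The letter $\varepsilon$ stands for a quantity $n^{-c}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We write $\xi\prec a$ if $|\xi|\le n^\sigma a$ w.o.p. for every fixed $\sigma>0$.

## 2 Background

### 2.1 Models closely related to DMF

Separating sources that are sparse in a known dictionary goes back to Zibulevsky and Pearlmutter (2001). Cohen and Gillis (2018) proved identifiability for one-sparse codes. Golbabaee et al. (2013) gave recovery guarantees for a known mixing matrix. Sharan et al. (2019) studied uniqueness of the factorization after compression by a sparse random matrix. Joint sparse recovery is treated by Davies and Eldar (2012). We know of no published polynomial-time guarantee with a dense overcomplete dictionary and unknown $B$ that reaches the range of Theorem 1.

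### 2.2 Sparse vectors in subspaces

When $D$ is invertible, DMF becomes complete dictionary learning. Linear programming then handles densities $k/d$ of order $r^{-1/2}$ (Spielman et al., 2012; Demanet and Hand, 2014). For a single sparse vector planted in a random subspace, Mao and Wein (2021) located the low-degree threshold at $kr\approx d^{3/2}$. This agrees with our formula at $n=d$. With an overcomplete dictionary, however, the subspace $\operatorname{col}(X)$ is not observed.

Our algorithm borrows cumulant eigenmatrices from Cardoso and Souloumiac (1993). Anchoring a fourth-order statistic at one sample is also used by Novikov and White (2022). Section 3.3 is an elementary variant of covariance thresholding (Deshpande and Montanari, 2016).

### 2.3 Low-degree polynomials

The failure of low-degree polynomials is a standard form of evidence for computational hardness. It has exceptions, such as lattice methods for noiseless discrete signals (Zadik et al., 2022). Our coefficients are continuous.

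Schramm and Wein (2022) bounded low-degree estimation by joint cumulants under additive Gaussian noise. Even et al. (2025) combined their bound with conditioning on latent variables. We use both ideas, but our model has no noise. Other arguments for noiseless problems appear in Wein (2023) and in Yu and Zadik (2026), who exploit the stability of polynomials.

## 3 Computing DMF below the threshold

### 3.1 From a rough direction to an exact column

The first result certifies candidate columns. It also shows that the factorization is unique among those whose codes have at most $3k/2$ nonzeros per column.

**Proposition 1.** *In the Gaussian model, w.o.p., $A$ has rank $r$, every $|S_i|\le 3k/2$, and every $z$ with $\|z\|_0\le 3k/2$ and $Dz\in\mathcal U$ is a multiple of a column of $X$.*

Fix $c>0$. Call $u\in\mathbb R^n$ a *probe for column $i$* if $\|A^\top u-e_i\|\le n^{-c}$ or $\|A^\top u+e_i\|\le n^{-c}$. Consider the linear program
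$$\min\ \|z\|_1\quad\text{subject to}\quad Dz\in\mathcal U,\quad u^\top Dz=1. \tag{1}$$

**Proposition 2.** *In the Gaussian model, w.o.p., the following holds for every $i$ and every probe $u$ for column $i$. The vector $z^\star=X_i/(u^\top A_i)$ solves (1), and every feasible $z$ satisfies $\|z-z^\star\|_1\le 3(\|z\|_1-\|z^\star\|_1)$.*

It thus suffices to list polynomially many vectors, among them a probe for each column.

### 3.2 A fourth-order iteration for moderately overcomplete dictionaries

Keep $r$ independent columns of $Y$, so that $B$ is square. Split the $n$ rows into a constant number of groups of size $n'\asymp n$. A group $I$ gives an unbiased estimate of $XB^\top$, namely
$$\Phi=\frac n{n'}\,D_{I\cdot}^\top Y_{I\cdot},$$
whose rows are denoted $\phi_j$. A *fresh* copy of $\Phi$ is one computed from a group not used before.

Also split the atoms into sets $J_*,J_0,\dots,J_T$ of equal even size $J\asymp d$, where $T$ is a constant. Group the atoms of each set into pairs. From four fresh copies, define
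$$\mathcal K_t(N)=\frac{2}{\lambda_4J}\sum_{\text{pairs }(j,l)\text{ of }J_t}\Big[\big(\phi_j^{1\top}N\phi_j^2-\phi_l^{1\top}N\phi_l^2\big)\,\phi_j^3\phi_j^{4\top}-\big(\phi_j^{1\top}N\phi_l^2\big)\big(\phi_j^3\phi_l^{4\top}+\phi_l^3\phi_j^{4\top}\big)\Big]. \tag{2}$$
This estimates the fourth cumulant of a row. When $B=I$, its mean is $\operatorname{diag}(N)$. Iterating it therefore removes the part of a matrix that is off-diagonal in the unknown basis.

An unknown $B$ requires whitening, but $(Y^\top Y)^{-1}$ depends on all rows of $X$. We erase this dependence with a randomized Newton–Schulz recursion. A *metric of depth* $0$ is $(Y^\top Y)^{-1}$. A *metric of depth* $s+1$ is
$$\Omega+\Omega'-\Omega\widehat\Sigma\,\Omega',\qquad \widehat\Sigma=\frac dJ\,\Phi_{J_*\cdot}^\top\Phi'_{J_*\cdot}. \tag{3}$$
Here $\Omega,\Omega'$ are metrics of depth $s$, and all copies of $\Phi$ involved are fresh.

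> **Algorithm 1. Anchored cumulant iteration**
>
> **Input:** $D$, $Y$, $k$, constants $T$ and $s$.
>
> Form fresh copies $\Phi,\Phi'$, the maps $\mathcal K_1,\dots,\mathcal K_T$, and metrics $\Omega_t,\Omega'_t$ of depth $s$ for $t\le T$.
>
> For each anchor $j\in J_0$:
> 1. Set $M_0=k\,\phi_j\phi_j'^\top$.
> 2. For $t=1,\dots,T$, set $M_t=\mathcal K_t(\Omega_tM_{t-1}\Omega'_t)$.
> 3. Find $w$ maximizing $w^\top M_Tw$ subject to $\|Yw\|=1$, and output $u=Yw$.

**Proposition 3.** *Suppose that $\alpha+\beta+\gamma/2<2\le2\alpha+\beta$. For suitable constants $T$ and $s$, the output of Algorithm 1 contains a probe for every column, w.o.p.*

The analysis replaces the copies of $\Phi$ by simpler ones. In the *surrogate model* they equal $X+\tau Z$, with independent standard Gaussian matrices $Z$ and $\tau=8/\sqrt{n'}$.

**Lemma 1.** *Take $B=I$. Let $F$ be a matrix-valued polynomial in $X$ and in a constant number of fresh copies of $\Phi$, affine in each copy. Assume that its degree is bounded and that its size and coefficients are polynomially bounded. If $\|F\|\prec\varepsilon$ in the surrogate model, then $\|F\|\prec\varepsilon$ in the Gaussian model.*

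### 3.3 A second-order method for the remaining range

Let $\Pi$ be the orthogonal projector onto $\mathcal U$, and let $\Gamma=D^\top\Pi D$. Fix an odd constant $s$. For each set of $s$ atoms, take the entrywise median of the corresponding columns of $\sqrt k\,\Gamma$. Keep its $2k$ largest entries in absolute value to obtain $v$, and output $u=Dv$.

**Proposition 4.** *Suppose that $2\alpha+\beta<2$. For $s$ large enough, this list contains a probe for every column with probability $1-o(1)$.*

Propositions 3 and 4 together cover $\vartheta<2$.

## 4 Low-degree estimators above the threshold

Let $Q=B^\top$ be uniform on $O(r)$, and set $W=XQ$, $G=\sqrt nD$ and $H=\sqrt nY=GW$. Given $(X,Q)$, the rows of $[G,H]$ are independent centered Gaussian vectors with covariance
$$\Sigma=\begin{pmatrix}I&W\\W^\top&W^\top W\end{pmatrix}.$$
This matrix is singular, so the data have no additive noise component. The following Markov-type inequality takes the place of the noise. It controls all derivatives, including those transverse to the subspace $\{H=GW\}$ that carries the data.

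**Proposition 5.** *In the Gaussian model with $Q$ uniform, every polynomial $f(G,H)$ of degree at most $\Delta\le n^c$ satisfies*
$$\mathbb E\|\nabla f\|^2\le C\Delta^3\,\mathbb Ef^2 .$$
*In the gradient, the entries of $G$ and $H$ are treated as independent variables.*

For a target $t$, let $\mathcal C_{a,b}$ be the array of joint cumulants of $t$, of $a$ entries of $W$ and of $b$ entries of $W^\top W$.

**Proposition 6.** *Suppose that $\vartheta>2$. Let $t=t_B$, or let $t=t_W$ if $\gamma>1$. There is $c_0>0$ such that, for $1\le q=a+b\le r/8-2$,*
$$n^{q/2}\,\|\mathcal C_{a,b}\|_F\le(2q)^{Cq}\,n^{-c_0q}\,\|t\|_{L^2}.$$

Theorem 2 follows by pairing these cumulants with the derivatives of $f$. It remains true if independent noise with finite moments is added to $Y$. Indeed, averaging a polynomial over the noise increases neither its degree nor its error.

## 5 Conclusions and open questions

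In the Gaussian model, polynomial-time DMF is possible far beyond joint sparsity, up to $kr\min(k,\sqrt d)\approx n^2$. Past this point the factorization is still unique, but low-degree polynomials cannot find it.

Several questions remain. Theorem 1 does not address noise, and its constants were not designed for practical use. Structured dictionaries such as splines may have different thresholds. The same holds for structured mixing matrices, which Theorem 2 does not cover. Finally, a reduction from a standard hard problem would strengthen the evidence given by Theorem 2.

## Appendix A. Proofs

### A.1 Standard estimates

We use Bernstein's inequality in the following form (Tropp, 2012). Take polynomially many independent centered matrices of polynomial size, each of norm $\prec R$, whose two variance parameters are at most $V$. Their sum has norm $\prec\sqrt V+R$. Our summands have polynomially bounded moments, so the truncation this requires changes expectations by $n^{-\omega(1)}$.

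**Lemma 2.** *Let $x$ be a row of $X$ and $0\le\tau=O(n^{-1/2})$. Let $\phi=x+\tau z$ and $\phi'=x+\tau z'$, with independent standard Gaussian $z,z'$. Let $\psi$ be an independent copy of $\phi$. For deterministic $v$ and $N$:*

*(a) $\|x\|_0\prec1+kr/d$, $\ \|\phi\|^2\prec r/n+1/k$, and $v^\top\phi\prec\|v\|/\sqrt n+\|v\|_\infty/\sqrt k$.*

*(b) Both $\phi^\top N\phi'-\operatorname{tr}(N)/d$ and $\phi^\top N\psi$ are $\prec\|N\|_F/\sqrt{kn}+\|N\|/k$.*

*(c) $\phi^\top N\psi\prec\|N\|(\sqrt r/n+1/k)$.*

*(d) For a fixed set $I$, $\|X_{I\cdot}^\top X_{I\cdot}-\frac{|I|}d\,\mathrm{Id}\|\le\varepsilon$ with probability at least $1-e^{-n^c}$. This also holds with one column of $X$ removed.*

*(e) For $s\ge1$, $\ \sup\{\|X^\top h\|:\|h\|\le1,\ \|h\|_1\le\sqrt s\}\prec\sqrt{r/n}+\sqrt{s/k}$.*

*(f) W.o.p., $\|A^\top A-I\|\le\varepsilon$. Moreover $\big|\|D(h-Xw)\|-\|h-Xw\|\big|\le\varepsilon$ whenever $\|h\|\le1$, $\|h\|_1\le5\sqrt k$ and $\|w\|\le2$.*

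*Proof.* Given the support of $x$, the entries of $\phi$ are independent Gaussians with variances $\sigma_i^2\le C/k$. For $y_i\ge0$, Bernstein's inequality gives
$$\sum_i\sigma_i^2y_i\prec\frac1n\sum_iy_i+\frac1k\max_iy_i .$$
This and Chernoff's bound prove (a).

Given the supports, both forms in (b) are Gaussian polynomials of degree two. Their variance is at most $\frac Ck\sum_i\sigma_i^2\|N_{i\cdot}\|^2\prec\|N\|_F^2/(kn)+\|N\|^2/k^2$, and hypercontractivity bounds their fluctuations. The conditional mean of the first form is $\frac1k\sum_{i:\,x(i)\ne0}N_{ii}$. It is within $\prec\|N\|_F/\sqrt{kd}+\|N\|/k$ of $\operatorname{tr}(N)/d$. This proves (b).

For (c), apply (a) with $v=N\psi$, noting that $\|N\psi\|_\infty\prec\|N\|/\sqrt k$.

For (d), the moment generating function at $1/4$ gives $\mathbb P(k\|x\|^2>2kr/d+4y)\le e^{-y}$. Truncate the rows with $y=n^c$ and apply the matrix Bernstein tail bound.

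For (e), fix a unit vector $h$ and condition on the supports. Then $X^\top h$ is Gaussian, with covariance at most $I/k$ and trace at most $\max_j\|x_j\|_0/k$. A union bound over a $\frac12$-net of size $(5d)^{\lceil s\rceil}$ proves the claim for $\lceil s\rceil$-sparse unit vectors. The set in (e) lies in twice their convex hull (Plan and Vershynin, 2013).

For (f), we use the following inequality of Liaw et al. (2017). On a symmetric set of radius $\rho$ and Gaussian width $\omega$, one has $\sup_v|\|Dv\|-\|v\||\le C(\omega+y\rho)/\sqrt n$ with probability $1-e^{-y^2}$. Condition on $X$. By (d), our set has bounded radius and width $O(\sqrt{k\log d}+\sqrt r)$. Taking $h=0$ gives the claim on $A^\top A$. ∎

### A.2 Proof of Proposition 1

The rank of $A$ follows from Lemma 2(f), and the bound on $|S_i|$ from Chernoff's bound.

Let $S_I=\bigcup_{i\in I}S_i$. For $|I|=p\ge2$, the size $|S_I|$ is binomial. Its mean is at least $(2-o(1))k$, and at least $\frac12\min(d,kp)\ge n^cp$. Chernoff's bound and a union bound over the $r^p$ sets give, w.o.p.,
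$$|S_I|\ge 3k/2+|I|\qquad\text{whenever }|I|\ge2 .$$

Rado's theorem (1942) states that generic vectors $v_i$ in subspaces $E_i$, $i\le r$, have rank $\min_I\big(\dim\sum_{i\in I}E_i+r-|I|\big)$. Condition on $D$ and on the supports. Almost surely, any $n$ atoms are independent and each $A_i$ is generic in $\operatorname{col}(D_{S_i})$. For $|K|\le3k/2$, apply the theorem modulo $\operatorname{col}(D_K)$:
$$\dim\{w:Aw\in\operatorname{col}(D_K)\}=\max_I\big(|I|+|K|-\min(n,|S_I\cup K|)\big).$$
Since $n>3k/2+r$, the terms with $|I|\ne1$ are at most zero. The term $I=\{i\}$ is positive only if $S_i\subset K$, and it then equals one. So the space on the left is zero, or is spanned by an $e_i$ with $S_i\subset K$. The claim follows because $D_K$ is injective. ∎

### A.3 Proof of Proposition 2

Let $S=S_i$. It suffices to show that $\|h_S\|_1\le\|h\|_1/3$ whenever $Dh\in\mathcal U$ and $u^\top Dh=0$. Indeed, this gives $\|z^\star+h\|_1\ge\|z^\star\|_1+\|h\|_1/3$.

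Suppose that some such $h$, with $\|h\|=1$, violates the inequality. Then $\|h\|_1\le5\sqrt k\,\|h_S\|$. Write $Dh=Aw$. Lemma 2(f) gives first $\|w\|\le2$, and then $\|h-Xw\|\le\varepsilon$.

Since $(A^\top u)^\top w=0$, we have $|w_i|\le\varepsilon$. The other columns of $X$ are independent of $S$. By Lemma 2(d), their restriction to the rows in $S$ has norm at most $\varepsilon$. Hence $\|h_S\|\le\varepsilon$, and so $\|h\|_1\le\varepsilon\sqrt k$. Lemma 2(e) now gives
$$1-\varepsilon\le h^\top Xw\le2\|X^\top h\|\le\varepsilon,$$
a contradiction. All the events used are uniform in $u$ and $h$. ∎

### A.4 Proof of Lemma 1

A copy has the form $\Phi=G^\top GX/n'$, with $G$ an $n'\times d$ standard Gaussian matrix. Fix $X$, a convex function $\Psi$, and an independent copy $G'$ of $G$. Then
$$\mathbb E\Psi(\Phi)\le\mathbb E\Psi\Big(X+\tfrac1{n'}(G^\top G-G'^\top G')X\Big)=\mathbb E\Psi\Big(X+\tfrac1{n'}(G^\top G'+G'^\top G)X\Big)\le\mathbb E\Psi\Big(X+\tfrac2{n'}G^\top G'X\Big).$$
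The first step is Jensen's inequality. The second substitutes $(G\pm G')/\sqrt2$ for $(G,G')$. The third uses convexity and symmetry.

Given $G'$, the last perturbation is Gaussian with covariance at most $\ell^2I$, where $\ell=\max(\tau,2\|G'X\|/n')$. By Jensen's inequality again, it may be replaced by $\ell Z$. Moreover $\ell=\tau$ w.o.p., and $\ell$ has polynomially bounded moments.

Given $X$, the copies are independent, and $\|F\|^p$ is convex in each of them. Replace them one at a time. For each fixed $p\ge1$, we find that $\mathbb E\|F\|^p$ exceeds its surrogate value by at most $n^{-\omega(1)}$. Markov's inequality concludes. ∎

### A.5 Proof of Proposition 3

Replace $Y$ by $YR$, with $R$ invertible. Then $\phi_j$, $M_t$ and each metric $\Omega$ become $R^\top\phi_j$, $R^\top M_tR$ and $R^{-1}\Omega R^{-\top}$. The outputs do not change, so we may take $B=I$.

Put $\delta=kr\sqrt d/n^2$. The hypotheses give $\delta\le\varepsilon$ and $1/k\prec\sqrt r/n$. They also give $d\le k^2$, hence $rd/n^2\le\delta$. Lemma 2 then reads
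$$\|\phi\|^2\prec r/n,\qquad\phi^\top N\psi\prec\|N\|\sqrt r/n. \tag{4}$$

**Step 1: the metrics.** In the surrogate model, Lemma 2(d) and Gaussian norm bounds give
$$\|\widehat\Sigma-I\|\prec\varepsilon+\sqrt{r/n}+\sqrt{rd}/n\prec\varepsilon .$$
By Lemma 1 this also holds in the Gaussian model. By induction, all metrics are within $\varepsilon$ of $I$ w.o.p.

The differential of (3) is $d\Omega\,(I-\widehat\Sigma\Omega')+(I-\Omega\widehat\Sigma)\,d\Omega'$. Replacing every depth-zero metric by $I$ therefore changes a metric of depth $s$ by at most $(C\varepsilon)^s$.

The matrix $M_T$ is linear in each of the $2T$ metrics. Its coefficients are at most $n^{C_T}$ w.o.p., with $C_T$ independent of $s$. We choose $s$ after $T$, so that the replacement changes $M_T$ by at most $1/n$.

After this replacement, $M_T$ is affine in each copy of $\Phi$. Let $x$ be the anchor row and $\Lambda^\star=k\operatorname{diag}(xx^\top)$. We claim that
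$$\|M_T-\Lambda^\star\|\prec\varepsilon. \tag{5}$$
By Lemma 1, it suffices to prove this in the surrogate model. There the metrics depend only on rows in $J_*$, and we condition on them.

**Step 2: the iteration.** For a row $y$ of $X$,
$$\mathbb E[(y^\top Ny)\,yy^\top]=\lambda_4\operatorname{diag}(N)+d^{-2}\big(\operatorname{tr}(N)I+N+N^\top\big).$$
The subtracted terms in (2) cancel the second part, so $\mathbb E\,\mathcal K_t(N)=\operatorname{diag}(N)$. Write
$$M_t=\Lambda_t+E_t,\qquad\Lambda_t=\operatorname{diag}(\Omega_tM_{t-1}\Omega_t').$$
Call the two scalar factors in (2) the *weights* of round $t$. Given the earlier rounds, $E_t$ is a centered sum of $\asymp d$ independent terms. Before centering, each consists of three products $O(k)\times\text{weight}\times\phi^3\phi^{4\top}$.

Define $\omega_1=kr/n^2=\delta/\sqrt d$ and $\omega_{t+1}=\delta\omega_t+\sqrt r/n$. Note that $\omega_t\prec\omega_1$. We prove by induction that
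$$\text{the weights of round }t\text{ are}\prec\omega_t,\qquad\|\Lambda_t-\Lambda^\star\|\prec\varepsilon,\qquad\|\Lambda_t\|_F\prec\sqrt{kr/n}. \tag{6}$$

For $t=1$, the bound on the weights follows from (4). The entries of $\Lambda_1$ are $k(\Omega_1\phi)_i(\Omega_1'^\top\phi')_i$, where $\phi,\phi'$ are the two anchor rows. By Lemma 2(a), each factor differs from the corresponding entry of $x$ by $\prec\varepsilon/\sqrt k$, and is itself $\prec1/\sqrt k$. This gives the second claim, and $\|\Lambda_1\|_F\prec\sqrt k\,\|\phi'\|\prec\sqrt{kr/n}$.

Assume (6) at round $t$. Let $v,v'$ be fixed vectors of bounded norm. Let $\psi,\psi'$ be rows used in the weights of round $t+1$, which are independent of $E_t$. Bernstein's inequality gives
$$\|E_t\|\prec k\omega_t\frac{\sqrt{rd}}n,\qquad v^\top E_tv'\prec\omega_t\sqrt{\frac{kd}n}\prec\delta\sqrt{\frac kn},\qquad\psi^\top\Omega_{t+1}E_t\Omega'_{t+1}\psi'\prec\delta\omega_t. \tag{7}$$
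The three applications are as follows.

- For the first, each term has norm $\prec k\omega_tr/n$. Since $\mathbb E\phi\phi^\top\preceq CI/n$, the variance parameters are $\prec dk^2\omega_t^2r/n^2$.
- For the second, each term is $\prec\omega_t$. Using $\mathbb E(v^\top\phi^3)^2\le C/n$ and $v'^\top\phi^4\prec k^{-1/2}$, the total variance is $\prec dk\omega_t^2/n$.
- For the third, condition also on $\psi,\psi'$. Each term is $\prec k\omega_tr/n^2$ by (4), and there are $\asymp d$ terms.

The contribution of $\Lambda_t$ to the next weights is bounded by Lemma 2(b), since the traces cancel in the first weight. It is
$$\prec\|\Lambda_t\|_F/\sqrt{kn}+\|\Lambda_t\|/k\prec\sqrt r/n .$$
With the third bound in (7), the next weights are $\prec\omega_{t+1}$.

Next, $\operatorname{diag}(\Omega_{t+1}\Lambda_t\Omega_{t+1}')$ differs from $\Lambda_t$ by a relative error at most $\varepsilon$, in both the spectral and the Frobenius norm. By (7), every entry of $\operatorname{diag}(\Omega_{t+1}E_t\Omega'_{t+1})$ is $\prec\delta\sqrt{k/n}$. This proves (6) at round $t+1$.

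For a large constant $T$ we have $\omega_T\prec\sqrt r/n$. Then $\|E_T\|\prec\delta$, and (5) follows.

**Step 3: the anchors.** Fix $i$, and let $\mu=2\log(2+2kr/d)$. Call $j\in J_0$ good if $kX_{ji}^2\ge\mu+1$ and $kX_{ji'}^2\le\mu$ for all $i'\ne i$. The second condition fails with probability at most $(kr/d)e^{-\mu/2}\le\frac12$.

The number of good anchors is therefore binomial, with mean at least $c\min(k,d/r)/\sqrt{\log n}$. So w.o.p. every $i$ has a good anchor. For that anchor, $\Lambda^\star$ has leading eigenvector $e_i$ and spectral gap at least one. By (5), Lemma 2(f) and the Davis–Kahan theorem, $w$ is within $\varepsilon$ of $\pm e_i$. So is $A^\top u=A^\top Aw$. ∎

### A.6 Proof of Proposition 4

Here $\sqrt r/n\le\varepsilon/k$. Condition on $X$, and let $P$ be the projector onto $\operatorname{col}(X)$. By Lemma 2, $P_{jj}\prec r/n+1/k$.

Write $D_j=p_j+g_j$, with $p_j=DPe_j\in\mathcal U$ and $g_j=D(I-P)e_j$. The $g_j$ are jointly Gaussian and independent of $DP$, hence of $\Pi$. For $j\ne l$,
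$$\Gamma_{jl}=p_j^\top p_l+p_j^\top g_l+g_j^\top p_l+g_j^\top\Pi g_l .$$
The mean of this expression is $(1-r/n)P_{jl}$. Gaussian concentration bounds its fluctuation by $\prec\sqrt r/n+1/\sqrt{kn}\prec\varepsilon/k$.

Let $\Sigma_-=X^\top X-x_jx_j^\top-x_lx_l^\top$, and let $K=[x_j,x_l]^\top\Sigma_-^{-1}[x_j,x_l]$. Woodbury's identity gives $P_{jl}=K_{12}/\det(I+K)$, and $\|K\|\le\varepsilon$ w.o.p. The matrix $\Sigma_-$ is independent of $x_j,x_l$ and is within $\varepsilon$ of $I$. Lemma 2(c) thus gives $K_{12}-x_j^\top x_l\prec\varepsilon/k$ and $x_j^\top x_l\prec1/k$. Hence
$$\Gamma_{jl}-x_j^\top x_l\prec\varepsilon/k\qquad(j\ne l).$$

Fix $i$. W.o.p. there are $s$ atoms $j$ with $\sqrt kX_{ji}\in[1,1+k^{-1/2}]$. Choose them as a function of $X_i$. Say that such an atom $j$ *spoils* $l$ if $j=l$, or if rows $j$ and $l$ are both nonzero in some column other than $i$. If $j$ does not spoil $l$, then $\sqrt k\,\Gamma_{lj}-X_{li}\prec\varepsilon/\sqrt k$.

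Given $X_i$ and $x_l$, the chosen atoms other than $l$ spoil $l$ independently. Each does so with probability at most
$$\|x_l\|_0\,k/d\prec k/d+k^2r/d^2\le\varepsilon .$$
A majority of them spoil $l$ with probability at most $2^s\varepsilon^{s/2-1}+n^{-\omega(1)}$. For large $s$, we may take a union bound over $(i,l)$.

The median is then within $\varepsilon/\sqrt k$ of $X_i$ in every entry, so $\|v-X_i\|\le\varepsilon$. Since $v-X_i$ is $4k$-sparse, Lemma 2(f) gives $\|A^\top Dv-e_i\|\le\varepsilon$. ∎

### A.7 Proof of Theorem 1

Form the list of Proposition 3 or 4. The eigenvectors in Algorithm 1 are needed only to inverse-polynomial accuracy.

For each listed $u$, run the projected subgradient method on (1) for polynomially many steps, enough to reach accuracy $n^{-4}$ when $u$ is a probe. Let $K$ index the $\lfloor3k/2\rfloor$ largest entries of the result. Solve the linear system $Dz\in\mathcal U$ with $z$ supported in $K$, and keep a nonzero solution if there is one.

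With probability $1-o(1)$, all nonzero entries of $X$ exceed $n^{-3}$ in absolute value. By Proposition 2, a probe for column $i$ then gives $K\supset S_i$. By Proposition 1, the vectors kept are exactly the columns of $X$, up to scaling and repetition. Finally, $B^\top=(DX)^\dagger Y$. ∎

### A.8 Proof of Proposition 5

Condition on $Q$, and let $F(G,X)=f(G,GXQ)$. It has degree at most $\Delta$ in each of $G$ and $X$. The chain rule gives
$$\nabla_XF=G^\top(\nabla_Hf)\,Q^\top,\qquad\nabla_GF=\nabla_Gf+(\nabla_Hf)W^\top. \tag{8}$$
The Hermite expansion gives $\mathbb E\|\nabla_GF\|_F^2\le\Delta\,\mathbb EF^2$.

Let $y$ be an entry of $X$, and let $p$ be a polynomial of degree at most $\Delta$. Put $\tilde p(\xi)=p(\xi/\sqrt k)$, with $\xi$ standard Gaussian. Then
$$\mathbb E\,\tilde p'(\xi)^2\le\Delta\operatorname{Var}\tilde p(\xi),\qquad\tilde p'(0)^2\le\Delta\,\mathbb E\,\tilde p'(\xi)^2,\qquad\operatorname{Var}p(y)\ge\frac kd\operatorname{Var}\tilde p(\xi).$$
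The second inequality holds because normalized Hermite polynomials are bounded by one at zero. Together they give
$$\mathbb E\,p'(y)^2\le2\Delta^2d\operatorname{Var}p(y).$$
Note that this controls the derivative even where the entry is zero.

Sum over the entries of $X$. Each term of the Hoeffding decomposition of $F$ in $X$ involves at most $\Delta$ entries. The expected coordinatewise variances therefore sum to at most $\Delta\,\mathbb EF^2$, and
$$\mathbb E\|G^\top\nabla_Hf\|_F^2\le2\Delta^3d\;\mathbb Ef^2 .$$

Let $\mathcal E$ be the event that $GG^\top\succeq\frac d{16}I$ and $\|X\|\le2$. Since $d\ge2n$, it fails with probability at most $e^{-n^c}$. The two gradient bounds and (8) give
$$\mathbb E\big[\|\nabla f\|^2\mathbf 1_{\mathcal E}\big]\le C\Delta^3\,\mathbb Ef^2 .$$

It remains to remove the indicator. For $p$ of degree $s$, Gaussian hypercontractivity gives $\mathbb Ep(y)^4\le(4+9^sd/k)(\mathbb Ep(y)^2)^2$. A polynomial $g$ of degree at most $2\Delta$ in $(G,X)$ is a combination of at most $d^{C\Delta}$ orthonormal product polynomials. Each of these has $L^4$ norm at most $d^{C\Delta}$. Hence $\mathbb Eg^4\le d^{C\Delta}(\mathbb Eg^2)^2$.

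By Cauchy–Schwarz, $\mathbb E[g^2\mathbf 1_{\mathcal E^c}]\le\frac12\mathbb Eg^2$ when $\Delta$ is at most a small enough power of $n$. Apply this to each entry of $\nabla f$, and average over $Q$. ∎

### A.9 Two lemmas on cumulants

We use two classical formulas.

- The *product formula* (Leonov and Shiryaev, 1959). A joint cumulant of products is a sum over the partitions of the factors that connect all the products. Each partition contributes the product of the cumulants of its blocks.
- The *law of total cumulance* (Brillinger, 1969). A joint cumulant is a sum over all partitions. Each partition contributes the joint cumulant of the conditional cumulants of its blocks.

For fixed $N$, the order of magnitude in the next lemma is part of the Weingarten calculus (Collins and Śniady, 2006). We give a proof that is uniform in $N$, in the spirit of Collins and Matsumoto (2017).

**Lemma 3.** *A joint cumulant of $N\le r/4$ entries of $Q$ vanishes unless every row index and every column index occurs an even number of times. Its absolute value is at most $N^{4N}r^{1-N}$.*

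*Proof.* The vanishing follows from sign symmetry. Let $N=2p$. The cumulant tensor is invariant under $O(r)\times O(r)$, so it equals
$$\sum_{\pi,\pi'}c(\pi,\pi')\,\delta_\pi(\text{row indices})\,\delta_{\pi'}(\text{column indices}),$$
where $\pi,\pi'$ range over pairings. The coefficient $c(\pi,\pi')$ is the entry whose row and column indices have level sets exactly $\pi$ and $\pi'$. Let $c_p$ be the largest coefficient in absolute value. Then $c_1=1/r$.

For $p\ge2$, take such an entry, with $\{1,2\}\in\pi$. The sum $\sum_iQ_{i\ell_1}Q_{i\ell_2}$ is constant, so its joint cumulant with the other $2p-2$ entries is zero. Expand this identity by the product formula.

Each of the $r-p+1$ unused values of $i$ contributes $c(\pi,\pi')$. Each of the other $p-1$ values contributes a sum of three coefficients, together with products of two lower cumulants. In a nonzero product, every index occurs exactly twice in each factor where it occurs, so both factors are coefficients. Therefore
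$$(r-4p)\,c_p\le p\sum_{\substack{p_1+p_2=p\\ p_1,p_2\ge1}}\binom{2p}{2p_1}c_{p_1}c_{p_2}.$$
Now $r-4p\ge r/2$ and $2p^2\binom{2p}2^{-2}\le1$. By induction, $c_p\le((2p)!)^3r^{1-2p}$. A general entry is a sum of at most $N^N$ coefficients. ∎

**Lemma 4.** *Consider a joint cumulant of $2\le N\le r/4$ entries of $W$ with $v$ distinct row indices. It vanishes unless every row index and every column index occurs an even number of times. If $N>2$, every row index must moreover occur at least four times. Its absolute value is at most*
$$N^{CN}\,r\,(k/d)^v\,(kr)^{-N/2}.$$

*Proof.* For $N=2$ the cumulant is $0$ or $1/d$. Let $N>2$. The parity of the column indices follows from sign symmetry. Apply the law of total cumulance, conditioning on $Q$.

The conditional cumulant of a block vanishes unless its entries lie in one row. For a block of size $p$ with column indices $\ell_1,\dots,\ell_p$, it then equals $\lambda_p\sum_iQ_{i\ell_1}\cdots Q_{i\ell_p}$. Here $\lambda_p=0$ for odd $p$, and $|\lambda_p|\le p^{Cp}(k/d)k^{-p/2}$. For $p=2$ this expression is constant, so the partition contributes nothing. This proves the vanishing statement.

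There are at least $v$ blocks, so the factors $\lambda_p$ contribute at most $N^{CN}(k/d)^vk^{-N/2}$.

Fix the summation index $i$ of each block, and suppose that these indices take $u$ distinct values. Expand the joint cumulant of the monomials in $Q$ by the product formula, and consider a nonzero term with $g$ factors. By Lemma 3, a factor of order $2p'$ involves at most $p'$ of the $u$ values. Connectivity forces $\sum(p'-1)\ge u-1$, that is, $g\le N/2-u+1$. The term is thus at most
$$N^{4N}r^{g-N}\le N^{4N}r^{1-u-N/2}.$$
There are at most $N^Nr^u$ choices of the indices, and at most $N^N$ partitions at each stage. ∎

### A.10 Proof of Proposition 6

Since $\vartheta>2$ and $\beta<1$, the three quantities
$$\eta=\frac n{k\sqrt r},\qquad\frac{\eta^2k}{\sqrt d}=\frac{n^2}{kr\sqrt d},\qquad\zeta=\frac{\sqrt{nr}}d$$
are all at most $\varepsilon$.

**The targets.** We have $\|t_W\|_{L^2}=d^{-1/2}$. In $\mathbb Et_B^2$, the diagonal terms sum to $(1+o(1))r^{-3}$. By Lemma 3, each cross term $\mathbb E\prod_{\ell\le4}Q_{i\ell}Q_{i'\ell}$ is $O(r^{-6})$, because a nonzero term of its cumulant expansion has at most two blocks. So $\|t_B\|_{L^2}\asymp r^{-3/2}$.

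To handle $t_B$, add a row of index $0$ to $W$. It is built from an independent copy of a row of $X$, and it is not included in $W^\top W$. By the law of total cumulance, for any $Z_1,\dots,Z_q$ that are functions of $(X,Q)$,
$$\kappa(W_{01},W_{02},W_{03},W_{04},Z_1,\dots,Z_q)=\lambda_4\,\kappa(t_B,Z_1,\dots,Z_q).$$
In both cases, then, the target is represented by $\nu$ entries of $W$ with fixed indices and distinct columns. Here $\nu=1$ for $t_W$ and $\nu=4$ for $t_B$.

**Diagrams.** Write $(W^\top W)_{\ell\ell'}=\sum_jW_{j\ell}W_{j\ell'}$ and apply the product formula. There are $N=\nu+a+2b$ factors, which we call *legs*. The two legs of an entry of $W^\top W$ form an *edge*. The other legs are *free*.

A diagram consists of two partitions of the legs. The first is into *classes*, the level sets of the row index, so that each edge lies in one class. The second is into the *blocks* of the product formula, and the edges must connect the blocks. There are at most $N^{2N}$ diagrams, and we bound each separately.

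Choose a spanning tree of the blocks. Suppose that a class has $2h$ legs and $b'$ edges, meets $u$ blocks, and contains $\tau$ edges of the tree. Then $\tau\le b'$ and $\tau\le u-1$. The number of blocks is $1+\sum\tau$. By Lemma 4, the product of the block cumulants is at most
$$N^{CN}\,r\,(kr)^{-N/2}\prod_{\text{classes}}\frac kd\Big(\frac{kr}d\Big)^{\tau}.$$

We now count indices. Every column index must occur an even number of times, and $\nu$ of them are fixed. So at most $N^Nr^{N/2-\nu}$ tuples of column indices contribute. They cost the square root of this number in the Frobenius norm.

The row index of a class costs a factor $\sigma$, as follows.

- If the class contains the target, its index is fixed and $\sigma=1$.
- If it contains other free legs only, its index is an index of the array and $\sigma=\sqrt d$.
- If it has no free leg, its index is summed and $\sigma=d$.

Since $q=N-\nu-b$, the Frobenius norm of the diagram, multiplied by $n^{q/2}$, is at most
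$$N^{CN}\,r\,(nr)^{-\nu/2}\prod_{\text{classes}}\eta^h\,n^{-b'/2}\Big(\frac{kr}d\Big)^\tau\frac kd\,\sigma .$$

Divide by $\|t_W\|_{L^2}$, or by $\lambda_4\|t_B\|_{L^2}$. For $t_B$, the class of index $0$ has $h=2$ and no edge. The result is at most
$$N^{CN}\sqrt{r/n}\prod_{\text{classes}}\omega\quad\text{for }t_W,\qquad\qquad N^{CN}r^{-1/2}\prod_{\text{classes}\ne0}\omega\quad\text{for }t_B,$$
where
$$\omega=\zeta^\tau\,\eta^{h-\tau}\,n^{-(b'-\tau)/2}\times\begin{cases}k/\sqrt d&\text{if the class has a free leg,}\\ k&\text{otherwise.}\end{cases}$$

**Bounding the classes.** Suppose that a class meets a block of size greater than two. By Lemma 4, it has at least four legs in that block and at least two in every other block it meets. Hence $h\ge u+1\ge\tau+2$.

- If the class has a free leg, then $\omega\le\zeta^\tau\eta^{h-\tau-2}\cdot\eta^2k/\sqrt d$.
- If it has none, then $b'=h$, and $\omega\le\zeta^\tau\eta^{h-\tau}k/n$.

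In both cases $\omega\le n^{-ch}$. The values of $h$ in the product sum to at least $q/2$. This gives the required bound when every class meets such a block.

Otherwise, some class meets only blocks of size two. These blocks lie inside the class, so by connectivity it is the only class. This is possible only for $t_W$. In that case $h=N/2$ and $\tau=h-1$, and the bound is at most
$$N^{CN}\sqrt{r/n}\;\zeta^{h-1}\,\eta\,\frac k{\sqrt d}=N^{CN}\sqrt{n/d}\;\zeta^{h-1}.$$
When $\gamma>1$, this is at most $N^{CN}n^{-cq}$. Summing over the diagrams, with $N\le2q+4$, finishes the proof. ∎

### A.11 Proof of Theorem 2

Let $\partial_{ip}$ denote differentiation with respect to entry $(i,p)$ of $[G,H]$, and define
$$\mathcal L=\frac12\sum_{i\le n}\sum_{p,p'}\Sigma_{pp'}\,\partial_{ip}\partial_{ip'} .$$
For every polynomial $f$, we have $\mathbb E[f\mid X,Q]=(e^{\mathcal L}f)(0)$. This identity does not require $\Sigma$ to be invertible.

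Differential operators with constant coefficients commute, and the series below terminate on polynomials. The definition of joint cumulants therefore gives
$$\mathbb E[t\,e^{\mathcal L}]=\mathbb E[e^{\mathcal L}]\sum_{q\ge0}\frac1{q!}\,\mathcal D_q,\qquad\mathcal D_q=\kappa(t,\underbrace{\mathcal L,\dots,\mathcal L}_{q}).$$
Apply both sides to a polynomial $f$ of degree at most $\Delta$, and evaluate at zero. Since $\mathbb Et=0$,
$$\mathbb E[tf]=\sum_{1\le q\le\Delta/2}\frac1{q!}\,\mathbb E[\mathcal D_qf].$$

The operator $\mathcal D_q$ is deterministic and homogeneous of order $2q$. The matrix $\Sigma$ has three nonconstant blocks, so the coefficient array of $\mathcal D_q$ has Frobenius norm at most
$$2^{-q}\,3^{q/2}\,n^{q/2}\max_{a+b=q}\|\mathcal C_{a,b}\|_F .$$
Applying Proposition 5 a total of $2q$ times gives $\mathbb E\|\nabla^{2q}f\|_F^2\le(C\Delta^3)^{2q}\,\mathbb Ef^2$. By Cauchy–Schwarz and Proposition 6,
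$$|\mathbb E[tf]|\le\|t\|_{L^2}\|f\|_{L^2}\sum_{q\ge1}\big(C\Delta^Cn^{-c_0}\big)^q\le n^{-c_0/2}\,\|t\|_{L^2}\|f\|_{L^2},$$
provided that $\Delta\le n^c$ with $c$ small enough. Hence $\mathbb E(f-t)^2\ge(1-n^{-c_0})\,\mathbb Et^2$. ∎
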